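# Limits of Linear Programming in Multiple Treatment Models under Separability and Covariate-Dependent Copulas

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sharp bounds on treatment effects when the instrument is discrete, selection depends on several unobservables, and the marginal treatment response functions are bounded and additively separable in a discrete covariate. Kamat, Norris and Pecenco (2026) state that, given the selection primitives, a finite linear program delivers these bounds. We show that this can fail when the copula of the unobservables varies with the covariate. In their Head Start model, with arbitrarily close correlations, the program built on response types can report a single point of the wrong sign. The failure extends to other programs. Fix selection primitives that satisfy an overlap condition and have analytic, linearly independent copula densities. Then no finite linear program with the outcome moments on its right-hand side gives the sharp bound on any parameter that is not a linear combination of those moments. Every $K$-dimensional sieve of admissible functions has worst-case error at least of order $K^{-2/r}$, where $r$ is the Jacobian rank of the copula likelihood ratios. We attain this rate for bivariate Gaussian copulas and, with rectangular selection regions, for almost all Gaussian copulas in higher dimensions.

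## 1 Introduction

With a discrete instrument, most treatment effects are only partially identified. Mogstad, Santos and Torgovitsky (2018, Proposition 4) show that, when one unobservable governs selection, sharp nonparametric bounds can nevertheless be computed exactly. It suffices to solve a finite linear program over piecewise constant marginal treatment response functions (MTRs). A common way to tighten such bounds is to assume that the MTRs are additively separable in covariates and unobservables (Brinch, Mogstad and Wiswall, 2017).

Kamat, Norris and Pecenco (2026, KNP hereafter) extend the exact computation to the multidimensional selection models of Lee and Salanié (2018). Their Proposition 2 applies to any restriction that survives averaging the MTRs over the cells of a partition, and they list separability among these restrictions. The proposition is correct, but separability need not meet its hypothesis. A scalar unobservable can be normalized to have the same distribution at every covariate value. A vector retains its copula, which KNP allow to vary with the covariate in both their theory and their application.

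In this paper, we determine how far the linear programming approach can be taken in this case. We fix the selection primitives, take the MTRs to be bounded and separable, and obtain three results.

First, the error can be large even when the copulas are arbitrarily close. In a double hurdle model, KNP's rectangular partition reports that a policy effect is exactly zero when its true value is close to one. In their Head Start model, the partition into response types reports a local average treatment effect of exactly $-0.5$ when the true value exceeds $0.45$.

Second, no other choice of partition or basis restores exactness. This is our main result, Proposition 3. It assumes that the copula densities are analytic and linearly independent, and that selection overlaps across covariate values. It covers every parameter that is not a linear combination of the outcome moments. Any $K$-dimensional family of admissible MTRs, chosen without reference to those moments, misses the sharp bound by at least $cK^{-2/r}$ at some interior value of the moments. Here $r\geq1$ is the Jacobian rank of the likelihood ratios between the copulas. Moreover, no finite linear program in which the moments enter through the right-hand side is exact.

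Third, the rate is attained whenever $r$ has its largest possible value, $\min\{J,|\mathcal X|-1\}$, and a regularity condition holds. Here $J$ is the number of unobservables and $\mathcal X$ is the covariate support. For distinct bivariate Gaussian copulas, the best possible error is thus of order $K^{-2}$ with two covariate values and $K^{-1}$ with three or more. We also give a finite-dimensional convex program that is exact.

Han and Yang (2024) and Tian (2025) use sieves to approximate related identified sets. We are not aware of an earlier lower bound for such sets that holds across all bases. Boushehrian et al. (2026) bound from below the size of analytical expressions for sharp bounds in fully discrete instrumental variable models. There an exact finite linear program always exists, whereas here it does not.

Our arguments use several known tools. The exact program is a support function calculation in the tradition of Dantzig and Wald (1951) and Beresteanu, Molchanov and Molinari (2011). The lower bound uses the Kolmogorov width of half-space indicators, whose order is due to Siegel and Xu (2024), and a face-counting argument as in Ben-Tal and Nemirovski (2001). One upper bound uses Bronshtein and Ivanov (1975). The exponent $2/(|\mathcal X|-1)$ also governs the worst-case loss of mutual information from partitioning a channel's output (Tal, 2017; Kartowsky and Tal, 2017). Our main step is to show that bounding a single, essentially arbitrary treatment effect at interior data already forces a sieve to approximate a full family of half-spaces.

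Section 2 describes the model. Section 3 presents the general results, and Section 4 applies them to the Head Start model. Section 5 concludes. All proofs are in the Appendix.

## 2 Setup

### 2.1 Selection Model

We observe an outcome $Y=Y(D)$, a treatment $D\in\mathcal D$, an instrument $Z\in\mathcal Z$ and a covariate $X\in\mathcal X=\{0,\dots,n\}$. All three sets are finite and $n\geq1$. Selection depends on an unobservable $U\in(0,1)^J$. Given $X$, the instrument is independent of $U$ and the potential outcomes. Given $X=x$, the vector $U$ has uniform marginals and copula $F_x$, with density $f_x$.

Let $s_{d,z|x}(u)=P(D=d\mid U=u,Z=z,X=x)$. In KNP's threshold crossing models, this is the indicator of a finite union of rectangles. In their application, it is a mixture of indicators, because a second randomized offer is unobserved.

We hold the selection primitives $(f,s)$ fixed. This is the inner step of KNP's two-step method. It is the entire problem when the selection model is point identified.

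### 2.2 Parameters of Interest

Let $m_{d|x}(u)=E[Y(d)\mid U=u,X=x]$. The outcome moments and the parameter of interest are

$$
\mu_{d,z|x}(m)=E[Y1\{D=d\}\mid Z=z,X=x]=\int s_{d,z|x}\,m_{d|x}\,f_x ,
\qquad
\theta(m)=\sum_{d,x}\int \omega_{d|x}\,m_{d|x}\,f_x ,
$$

where the weights $\omega_{d|x}$ are known and integrals are with respect to Lebesgue measure. We identify functions that agree almost everywhere.

We assume that, up to a null set, the cube is a finite union of disjoint nonempty open sets on each of which every $s_{d,z|x}$ and $\omega_{d|x}$ is constant. We call these sets *cells*. This holds for the average, local average and policy relevant treatment effects that KNP consider.

### 2.3 Identified Set

The admissible MTRs are those satisfying KNP's boundedness and separability restrictions, with the bounds normalized to $[0,1]$:

$$
\mathbf M=\{m:\ m_{d|x}(u)=a_d(u)+b_{d|x}\ \text{ and }\ 0\le m_{d|x}\le 1\ \text{ for all } d,x\}.
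$$

Given moments $\mu$, the identified set is an interval with upper endpoint

$$
\theta_U(\mu)=\max\{\theta(m): m\in\mathbf M,\ \mu(m)=\mu\}.
$$

The maximum is attained by weak-* compactness. Results for the lower endpoint follow by replacing $\theta$ with $-\theta$. As in KNP, sharpness is relative to the moments $\mu$. These exhaust the outcome data when $Y$ is binary.

## 3 Identification

### 3.1 Failure of the Rectangular Partition

The *partition program* computes the range of $\theta$ over the $m\in\mathbf M$ that match the moments and are constant on cells. KNP justify it by replacing $m_{d|x}$ on each cell $W$ with its average,

$$
E[a_d(U)\mid U\in W,\ X=x]+b_{d|x}.
$$

This preserves $\mu$, $\theta$ and the bounds. If $F_x$ does not depend on $x$, it also preserves separability, and the program is exact. Otherwise the first term can depend jointly on $W$ and $x$. The following example shows how much this can matter.

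**Proposition 1.** *Let $\mathcal X=\mathcal Z=\{0,1\}$ and $\eta\in(0,1/4)$. Let $D(z)=1\{U_1\le g_z,\ U_2\le 1/2\}$, with $g_0=\eta$ and $g_1=1/2$. Let $F_0$ and $F_1$ be Gaussian copulas with correlations $0$ and $\rho\in(0,1)$. Consider*

$$
\theta=E[Y(1)-Y(0)\mid \eta<U_1\le2\eta,\ U_2\le1/2],
$$

*the effect on those induced into treatment by raising $g_0$ to $2\eta$. There is an $m\in\mathbf M$ such that, for every $\rho$, the program on KNP's rectangular partition returns $\{0\}$ at the moments $\mu(m)$, while $\theta(m)\to1-4\eta$ as $\rho\downarrow0$.*

The program attributes differences in moments across $x$ to differences in the probabilities of the cells. Differences in composition within cells are of the same order. The error therefore does not vanish as the copulas approach each other.

### 3.2 Identified Set under Separability

Write $t_+=\max\{t,0\}$. The next proposition gives the correct bound and shows what separability contributes.

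**Proposition 2.**

*(i) For every $\mu\in\mu(\mathbf M)$,*

$$
\theta_U(\mu)=\sum_{d}\ \inf_{\lambda\in\mathbf R^{\mathcal Z\times\mathcal X}}\left[\sum_{z,x}\lambda_{z,x}\mu_{d,z|x}+\max\left\{\int\Big(\sum_x w^\lambda_{d|x}f_x\Big)_+,\ \sum_x\Big(\int w^\lambda_{d|x}f_x\Big)_+\right\}\right],
$$

*where $w^\lambda_{d|x}=\omega_{d|x}-\sum_z\lambda_{z,x}s_{d,z|x}$.*

*(ii) Suppose the densities are real analytic on $(0,1)^J$ and linearly independent. If the restriction $0\le m\le1$ is dropped, the identified set is the same with and without separability.*

Part (i) is a convex program with $|\mathcal Z||\mathcal X|$ variables per treatment. The first term in the maximum is attained by an MTR that jumps where $\sum_xw^\lambda_{d|x}f_x$ changes sign. With a common copula, the sign is constant on each cell. With different copulas, it can change along surfaces that cut through the cells and move with $\lambda$.

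### 3.3 Lower Bound for All Bases

A *$K$-dimensional sieve* is a subset $\mathbf M'\subseteq\mathbf M$ whose components $m_{d|x}$ all lie in one linear space of dimension at most $K$. It may depend arbitrarily on the selection primitives and on $\theta$. Step functions on any partition, polynomials and splines are all examples, provided that they respect the restrictions in $\mathbf M$.

For $\tau\in(0,1/2)$, let $\mathcal E_\tau=\{\mu(m):m\in\mathbf M,\ \tau\le m\le1-\tau\}$, and define

$$
\operatorname{err}_\tau(\mathbf M')=\sup_{\mu\in\mathcal E_\tau}\Big[\theta_U(\mu)-\sup\{\theta(m):m\in\mathbf M',\ \mu(m)=\mu\}\Big],
$$

with $\sup\emptyset=-\infty$. Restricting attention to $\mathcal E_\tau$ ensures that a lower bound is not driven by data at the edge of the model.

We make two assumptions.

**Assumption CV.** (Copula Variation) The densities $f_0,\dots,f_n$ are positive, real analytic and linearly independent on $(0,1)^J$.

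With a binary covariate, linear independence just means that $F_0\neq F_1$. Let $\ell_x=f_x/f_0$, and let $r$ be the maximum over $u$ of the rank of the Jacobian of $(\ell_1,\dots,\ell_n)$. This rank does not depend on which covariate value is labeled $0$. Under Assumption CV, $1\le r\le\min\{J,n\}$.

Let $\mathcal S_{d|x}$ denote the linear span of $\{s_{d,z|x}:z\in\mathcal Z\}$.

**Assumption O.** (Overlap for Treatment $d$) There are cells $W_1,\dots,W_q$, with $q\geq1$, such that for each $x$ the space $\mathcal S_{d|x}$ has a basis $\sigma_{1|x},\dots,\sigma_{q|x}$ satisfying $\sigma_{1|x}\ge0$ and $\sigma_{k|x}=1\{k=l\}$ on $W_l$.

With a binary monotone instrument and two-sided noncompliance, we can take $\sigma_{1|x}$ and $\sigma_{2|x}$ to indicate compliers and always takers. The assumption then asks that some values of $U$ be compliers at every $x$, and that some be always takers at every $x$. Proposition 4 gives a general sufficient condition.

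**Proposition 3.** *Let Assumption CV hold. Suppose that, for some treatment $d$, Assumption O holds and $\omega_{d|x}\notin\mathcal S_{d|x}$ for some $x$. Then there are $c>0$ and $\tau_0>0$, depending only on the selection primitives and $\theta$, such that the following hold for all $\tau\le\tau_0$.*

*(i) For every $K\ge1$, every $K$-dimensional sieve satisfies*
$$\operatorname{err}_\tau(\mathbf M')\ge cK^{-2/r}.$$

*(ii) Let $\psi(\mu)$ be the value of a linear maximization program with $N$ inequality constraints and any finite number of variables and equality constraints. Suppose $\mu$ enters only the right-hand sides, and does so affinely. Then*
$$\sup_{\mu\in\mathcal E_\tau}|\psi(\mu)-\theta_U(\mu)|\ge c\,4^{-N/r}.$$

If $\omega_{d|x}\in\mathcal S_{d|x}$ for all $d$ and $x$, then $\theta$ is a linear combination of the moments. Hence, when Assumption CV holds and Assumption O holds for each treatment, there are only two cases. Either $\theta$ can be read directly from the moments, or no finite linear program of this form gives its sharp bound.

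Part (ii) is quantitatively weaker than part (i), but it covers more programs. For example, it applies when the bounds on the MTRs are imposed only on a grid.

To verify Assumption O, suppose the $s_{d,z|x}$ are indicators. Call $(s_{d,z|x}(u):z\in\mathcal Z)$ the *type* of $u$ at $x$.

**Proposition 4.** *Suppose treatment $d$ is taken with positive probability. Suppose also that each nonzero type that occurs on some cell for some $x$ occurs on some cell for all $x$ simultaneously. Then Assumption O holds for $d$.*

This places no restriction on the selection rule or on the number of instrument values. The second condition is automatic when the selection regions do not depend on $x$.

### 3.4 Matching Upper Bound

One of our upper bounds uses the following condition.

**Assumption R.** (Regularity) After applying an increasing diffeomorphism of $(0,1)$ to each coordinate, the densities extend to $C^2$ functions on $[0,1]^J$. In these coordinates, the boundary of each cell meets $O(N^{J-1})$ cubes of the uniform grid with mesh $1/N$.

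**Proposition 5.** *Fix $\tau\in(0,1/2)$. There is $C<\infty$ such that the following hold for all sufficiently large $K$.*

*(i) Some $K$-dimensional sieve has $\operatorname{err}_\tau(\mathbf M')\le CK^{-2/n}$.*

*(ii) Under Assumption R, some $K$-dimensional sieve of step functions has $\operatorname{err}_\tau(\mathbf M')\le CK^{-2/J}$.*

*In both cases the coefficients of the sieve range over a polytope, so its bounds are the values of linear programs.*

Under the assumptions of both propositions, the best possible error is therefore of exact order $K^{-2/r}$ whenever $r=\min\{J,n\}$. We now verify this equality for the Gaussian copulas that KNP use in their examples.

**Proposition 6.** *Let the $F_x$ be Gaussian copulas with distinct nonsingular correlation matrices. Suppose that the cells are boxes, or that $J=2$ and the cells are possibly unbounded polygons in the coordinates $\tilde u_j=\Phi^{-1}(u_j)$. Then Assumptions CV and R hold. Moreover, $r=\min\{J,n\}$ always when $J=2$, and for Lebesgue almost every choice of correlation matrices when $J\ge3$.*

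In these cases, for parameters covered by Proposition 3, accuracy $\varepsilon$ requires and is achieved by order $\varepsilon^{-\min\{J,n\}/2}$ basis functions.

## 4 The Head Start Model

KNP revisit the model of Kline and Walters (2016). Children in cohorts $x\in\{0,1\}$ attend Head Start ($\mathsf p$), a competing preschool ($\mathsf c$) or no preschool ($\mathsf n$). Families choose the alternative with the largest of the utilities

$$
V_{\mathsf n}=0,\qquad V_{\mathsf p}=\zeta_{\mathsf p|x}+\zeta_xZ-\tilde U_{\mathsf p},\qquad V_{\mathsf c}=\zeta_{\mathsf c|x}+\zeta_xZ_{\mathsf c}-\tilde U_{\mathsf c},
$$

where $\zeta_x>0$. The instrument $Z$ is the observed Head Start offer. The variable $Z_{\mathsf c}$ is an independent, unobserved offer made with probability $\delta_{\mathsf c|x}$. The errors are standard bivariate normal with correlation $\rho_x\in(-1,1)$.

As in KNP's application, the MTRs are functions of $U=(\Phi(\tilde U_{\mathsf p}),\Phi(\tilde U_{\mathsf c}))$. The parameters $LATE_{\mathsf{np}}$ and $LATE_{\mathsf{cp}}$ are the effects of Head Start on the children whom the offer draws from $\mathsf n$ and from $\mathsf c$. Each is a weighted average of its cohort-specific versions.

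If $\rho_0=\rho_1$, the partition program is exact by Section 3.1. The next proposition covers the remaining case.

**Proposition 7.** *Let $\rho_0\ne\rho_1$.*

*(i) Suppose the intervals $(\zeta_{\mathsf p|x},\zeta_{\mathsf p|x}+\zeta_x)$, $x\in\{0,1\}$, intersect. For any values of $\delta_{\mathsf c|x}$, Proposition 3 applies with $r=1$ to $LATE_{\mathsf{np}}$, $LATE_{\mathsf{cp}}$ and the average effects of Head Start. For small $\tau$, the best $K$-dimensional sieve has error of exact order $K^{-2}$.*

*(ii) Let $T>0$, and set $\delta_{\mathsf c|x}=0$ and $(\zeta_{\mathsf p|x},\zeta_{\mathsf c|x},\zeta_x)=(-T,0,2T)$ for both cohorts. Take the cells to be the response types $(D(0),D(1))$. There is an $m\in\mathbf M$ at whose moments the partition program returns $\{-1/2\}$ for $LATE_{\mathsf{cp}}$, while the true value is at least $2\Phi(T)-3/2$.*

The partition in part (ii) generates every selection and target region, as KNP's Definition P requires. At $T=2$, the true effect exceeds $0.45$ for every pair $\rho_0\neq\rho_1$.

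On this partition, the program reproduces the cross-stratum argument of Kline and Walters (2016) and Hull (2018). That argument needs the two local effects to be constant across strata. The example shows that separability does not deliver this, even when the MTRs do not depend on $x$ at all.

These results do not indicate that KNP's empirical conclusions are wrong. In the population, the sharp separable set contains the set from their separable program and is contained in their nonseparable set. Their estimates of these two sets, in Columns (4) and (7) of their Table 2, nearly coincide. The concern arises when separability appears to tighten the nonparametric bounds.

## 5 Conclusion

Given the selection primitives, bounded and separable MTRs admit an exact finite linear program when the copula does not depend on the covariate. Under copula variation and overlap, they do not, and the rank of the likelihood ratios limits the accuracy of every sieve. Proposition 2 provides an exact convex replacement.

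We have not studied the union of these bounds over partially identified selection primitives, or restrictions that link different treatments. We also do not claim that the rate in Proposition 3(ii) is tight.

## Appendix: Proofs

Throughout, $C$ denotes a finite constant that does not depend on $K$, $N$ or $\varepsilon$.

### A.1 Three Lemmas

The set $\mathbf M$ is a product over treatments, each moment involves one treatment, and $\theta$ is a sum over treatments. We can therefore treat each $d$ separately. When doing so, we drop $d$ and write $m=(m_x)_{x\in\mathcal X}$. We identify a function $a:(0,1)^J\to[0,1]$ with $(a,\dots,a)\in\mathbf M$.

**Lemma 1.** *We have $m\in\mathbf M$ if and only if $m_x=(1-\beta)a+\beta b_x$ for some $\beta\in[0,1]$, some $[0,1]$-valued function $a$, and some $b\in[0,1]^{\mathcal X}$. Hence, for bounded functions $w_x$,*

$$
\max_{m\in\mathbf M}\sum_x\int w_xm_xf_x=\max\left\{\int\Big(\sum_xw_xf_x\Big)_+,\ \sum_x\Big(\int w_xf_x\Big)_+\right\}.
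$$

*Proof.* Write $m_x=a'+b'_x$, and shift a constant between the terms so that $\min_xb'_x=0$. Let $\beta=\max_xb'_x$. The bounds on $m$ are then equivalent to $0\le a'\le1-\beta$, and rescaling gives the representation. The converse is immediate. A linear functional is therefore maximized at $\beta=0$ or $\beta=1$, which gives the two terms. ∎

**Lemma 2.** *Let $\mathcal X=\mathcal Z=\{0,1\}$, and let $G_0,G_1,G_2$ be disjoint sets with positive probability under both copulas. For both $x$, suppose treatment $d$ is taken on $G_0$ when $z=0$ and on $G_0\cup G_1\cup G_2$ when $z=1$. Suppose that*

$$F_0(G_1)/F_0(G_2)\ne F_1(G_1)/F_1(G_2),$$

*and that $S_1\subseteq G_1$ and $S_2\subseteq G_2$ satisfy $F_x(S_1)=F_x(S_2)$ for both $x$. Let the true MTR for $d$ be the indicator of $S_1\cup(G_2\setminus S_2)$ for both $x$.*

*Then a separable MTR that is constant on each $G_i$ matches the moments for $d$ if and only if it equals $0,0,1$ on $G_0,G_1,G_2$ for both $x$. The true mean of $Y(d)$ on $G_1$ given $x$ is $F_x(S_1)/F_x(G_1)$.*

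*Proof.* Write the values of the candidate as $\gamma_i+b_x$, with $b_0=0$. The moments at $z=0$ hold if and only if $\gamma_0=b_1=0$. Those at $z=1$ then read
$$\gamma_1F_x(G_1)+\gamma_2F_x(G_2)=F_x(G_2),\qquad x\in\{0,1\}.$$
This system is nonsingular, and its solution is $(\gamma_1,\gamma_2)=(0,1)$. The last claim is immediate. ∎

The next lemma is a version of the width bound of Siegel and Xu (2024). We include a proof for the family of half-spaces that we need. For $\xi\in[0,1]^r$, $\alpha=(\alpha_2,\dots,\alpha_r)\in[0,1]^{r-1}$ and $t\in[0,r]$, let

$$
L_\alpha(\xi)=\xi_1+\sum_{j=2}^r\alpha_j\xi_j,\qquad H_{\alpha,t}=1\{L_\alpha>t\}.
$$

**Lemma 3.** *There is $c_r>0$ such that, for $K\geq1$, every subspace $V\subset L^2([0,1]^r)$ of dimension at most $K$ satisfies*
$$\sup_{\alpha,t}\operatorname{dist}(H_{\alpha,t},V)^2\ge c_rK^{-1/r}.$$

*Proof.* Call the supremum $\delta^2$. Complexify $V$ and add the constants. Let $\Pi$ be the orthogonal projection onto the resulting space, whose dimension is at most $K+1$.

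For integers $k\ge1$, let $e_{k,\alpha}=\exp(2\pi ikL_\alpha)$. Then
$$\int_0^rH_{\alpha,t}\,e^{2\pi ikt}\,dt=\frac{e_{k,\alpha}-1}{2\pi ik}.$$
Bessel's inequality, applied to $t\mapsto(I-\Pi)H_{\alpha,t}$, gives

$$
\sum_{k\ge1}\frac{\|(I-\Pi)e_{k,\alpha}\|^2}{4\pi^2k^2}\le r\int_0^r\|(I-\Pi)H_{\alpha,t}\|^2dt\le r^2\delta^2. \tag{1}
$$

Let $N=\lceil(2K+2)^{1/r}\rceil$, and let $g$ be any unit vector. Substitute $k\alpha$ for $\alpha$, and apply Parseval's identity in $\xi_1$ and Plancherel's in the other coordinates. This yields

$$
\sum_{k=N}^{2N-1}\int|\langle g,e_{k,\alpha}\rangle|^2d\alpha\le N^{1-r}.
$$

Summing over an orthonormal basis of the range of $\Pi$ gives

$$
\sum_{k=N}^{2N-1}\int\|(I-\Pi)e_{k,\alpha}\|^2d\alpha\ge N-(K+1)N^{1-r}\ge N/2.
$$

Integrating (1) over $\alpha$ now gives $\delta^2\ge1/(32\pi^2r^2N)$. When $r=1$, the same argument applies without $\alpha$. ∎

### A.2 Proof of Proposition 1

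KNP's partition has knots $\{0,\eta,2\eta,1/2,1\}$ in $u_1$ and $\{0,1/2,1\}$ in $u_2$. Let $G_0,G_1,G_2$ be the products of $(0,\eta]$, $(\eta,2\eta]$ and $(2\eta,1/2]$ with $(0,1/2]$. Up to null sets, these are cells of the partition.

The probability $P(U_2\le1/2\mid U_1=u_1)$ is constant in $u_1$ under $F_0$ and strictly decreasing under $F_1$. The two ratios in Lemma 2 therefore differ.

Let $S_1=(\eta,2\eta]\times(2\eta,1/2]$, and let $S_2\subset G_2$ be its reflection in the diagonal. Gaussian copulas in two dimensions are exchangeable, so $F_x(S_1)=F_x(S_2)$.

Take the treated MTR from Lemma 2 and set the untreated MTR to zero. By Lemma 2, the program sets the treated MTR to zero on $G_1$. By nonnegativity and the moments at $z=0$, it does the same for the untreated MTR. The program is feasible, so it returns $\{0\}$. The true value is $P(U\in S_1)/P(U\in G_1)$, which tends to $1-4\eta$ as $\rho\downarrow0$. ∎

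### A.3 Proof of Proposition 2

(i) For a single treatment, the set $\{(\mu(m),\theta(m)):m\in\mathbf M\}$ is compact and convex. The minimax theorem gives

$$
\theta_U(\mu)=\inf_\lambda\Big[\lambda'\mu+\max_{m\in\mathbf M}\{\theta(m)-\lambda'\mu(m)\}\Big].
$$

Apply Lemma 1 and sum over treatments.

(ii) Take any integrable MTRs $m$, separable or not. In each cell $W$, choose a closed ball $B_W$. By analyticity, the $f_x$ are linearly independent on $B_W$, so their Gram matrix on $B_W$ is invertible.

Some linear combination $a_{d,W}$ of the functions $f_x1_{B_W}$ therefore satisfies $\int a_{d,W}f_x=\int_Wm_{d|x}f_x$ for all $x$. The MTRs $\sum_Wa_{d,W}$ do not depend on $x$, so they are separable. They generate the same $\mu$ and $\theta$ as $m$. ∎

### A.4 Proof of Proposition 3

We work with treatment $d$ alone, and hold the other moments at the values generated by MTRs equal to $1/2$. The moments for $d$ are in linear bijection with

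$$
e(m)=\Big(\int\sigma_{k|x}m_xf_x\Big)_{k,x}\in\mathbf R^{q(n+1)}.
$$

Let $\mathcal E=e(\mathbf M)$, and regard $\theta_U$ as a function of $e$.

Subtract from $\omega_{d|x}$ the element of $\mathcal S_{d|x}$ that agrees with it on $W_1,\dots,W_q$, and call the result $\omega_x$. Every $\omega_x$ vanishes on these cells. By hypothesis, some $\omega_x$ is nonzero.

For $v\in\mathbf R^{\mathcal X}$, define

$$
\varphi_v=\sum_x(\omega_x+v_x\sigma_{1|x})f_x,\qquad
I_x(v)=\int(\omega_x+v_x\sigma_{1|x})f_x,\qquad
\Delta(v)=\int(\varphi_v)_+-\sum_xI_x(v)_+ .
$$

The function $\Delta$ is continuous. We have $\varphi_v=\sum_xv_xf_x$ on $W_1$, and $\varphi_v=0$ on $W_2,\dots,W_q$. By analyticity, the $f_x$ are linearly independent on every nonempty open set.

**Step 1: a nondegenerate sign change.** We find $v^0$ and $u^0\in W_1$ such that:

- $\Delta(v^0)>0$;
- the function $y_1=\sum_xv^0_x\ell_x$ vanishes at $u^0$ and has nonzero gradient there;
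- the Jacobian of $(\ell_1,\dots,\ell_n)$ has rank $r$ at $u^0$.

The last two properties can be arranged for any nonzero $(v^0_1,\dots,v^0_n)$. Indeed, $\sum_{x\ge1}v^0_x\ell_x$ is analytic and, by linear independence, not constant. Its gradient is therefore nonzero on a dense open set. The Jacobian also has rank $r$ on a dense open set. Choose $u^0\in W_1$ in both sets, and then choose $v^0_0$ so that $y_1(u^0)=0$. The function $\varphi_{v^0}$ then takes both signs on $W_1$.

For the first property, note that $\int\sigma_{1|x}f_x>0$. There is thus a unique $\bar v$ with $I_x(\bar v)=0$ for all $x$.

Suppose $\bar v\ne0$. Relabel the covariate values so that $\bar v_x\ne0$ for some $x\ge1$, and apply the construction with $v^0_x=\bar v_x$ for $x\ge1$. Then $I_x(v^0)=0$ for $x\ge1$. Since $\varphi_{v^0}$ takes both signs,

$$
\sum_xI_x(v^0)_+=\Big(\int\varphi_{v^0}\Big)_+<\int(\varphi_{v^0})_+ .
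$$

Suppose instead that $\bar v=0$. Then $\varphi_0=\sum_x\omega_xf_x$ integrates to zero. It is not zero almost everywhere, by linear independence on a cell where some $\omega_x\neq0$. Hence $\Delta(0)>0$. Take any $v^0$ from the construction and multiply it by a sufficiently small positive number.

In either case, choose balls $B^+$ and $B^-$, with closures in $W_1$, such that $\varphi_{v^0}$ is positive on the first closure and negative on the second. By continuity, there are $\Delta_0>0$ and a bounded neighborhood $\mathcal V$ of $v^0$ such that every $v\in\mathcal V$ satisfies

$$
\Delta(v)\ge\Delta_0,\qquad \varphi_v>0\text{ on }B^+,\qquad\varphi_v<0\text{ on }B^- .
$$

Define
$$a_v=1\{\varphi_v>0\}+\tfrac12\,1\{\varphi_v=0\}.$$

**Step 2: the moments $e(a_v)$ are interior.** Let $\mathcal A$ be the set of $[0,1]$-valued functions that equal $1$ on $B^+$, $0$ on $B^-$, and $1/2$ on $W_2,\dots,W_q$. It contains $a_v$ for every $v\in\mathcal V$. We claim that $e(\mathcal A)\subset\operatorname{int}\mathcal E$.

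Suppose not. Then some $a\in\mathcal A$ maximizes $\nu'e(m)$ over $\mathbf M$ for some $\nu\ne0$. Let $\chi=\sum_{k,x}\nu_{k,x}\sigma_{k|x}f_x$. Lemma 1 gives

$$
\int a\chi=\int\chi_+\ \ge\ \sum_x\Big(\sum_k\nu_{k,x}\int\sigma_{k|x}f_x\Big)_+ . \tag{2}
$$

The equality forces $\chi=0$ on $W_l$ for $l\ge2$, $\chi\ge0$ on $B^+$, and $\chi\le0$ on $B^-$.

On $W_l$ we have $\chi=\sum_x\nu_{l,x}f_x$. Linear independence gives $\nu_{l,x}=0$ for all $l\ge2$, so the vector $(\nu_{1,x})_x$ is nonzero. The signs of $\chi$ on $B^\pm$ and positivity of the densities show that this vector has both a positive and a negative entry.

Since $\sigma_{1|x}\ge0$, it follows that
$$\chi_+\le\sum_x(\nu_{1,x})_+\,\sigma_{1|x}f_x,$$
with strict inequality on $W_1$. Integrating contradicts (2), which proves the claim.

The set $e(\mathcal A)$ is compact because $\mathcal A$ is weak-* compact. There is therefore a polytope $\mathcal P$ with $e(\mathcal A)\subset\mathcal P\subset\operatorname{int}\mathcal E$.

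Let $\bar e=e(1/2)$. For some $\tau_0>0$, we have $\bar e+(e-\bar e)/(1-2\tau_0)\in\mathcal E$ for all $e\in\mathcal P$. Thus every point of $\mathcal P$ is generated by an admissible MTR with values in $[\tau_0,1-\tau_0]$. It suffices to prove both lower bounds on $\mathcal P$.

**Step 3: nearly optimal MTRs are close to $a_v$.** Let $v\in\mathcal V$ and $\varepsilon>0$. Suppose that $m\in\mathbf M$ satisfies

$$
e(m)=e(a_v),\qquad\theta(m)\ge\theta_U(e(a_v))-\varepsilon. \tag{3}
$$

The functional $\mathcal L_v(m)=\sum_x\int(\omega_x+v_x\sigma_{1|x})m_xf_x$ differs from $\theta(m)$ by a linear function of $e(m)$. Hence
$$\mathcal L_v(m)\ge\mathcal L_v(a_v)-\varepsilon=\int(\varphi_v)_+-\varepsilon.$$

Write $m_x=(1-\beta)a+\beta b_x$ as in Lemma 1. We have

$$
\int(\varphi_v)_+-\mathcal L_v(a)=\int|\varphi_v||a-a_v|,\qquad \int(\varphi_v)_+-\mathcal L_v(b)\ge\Delta_0 .
$$

It follows that
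$$(1-\beta)\int|\varphi_v||a-a_v|+\beta\Delta_0\le\varepsilon.$$
Also $|m_0-a_v|\le(1-\beta)|a-a_v|+\beta$, and $\int|\varphi_v|$ is bounded on $\mathcal V$. Therefore, uniformly in $v\in\mathcal V$,

$$
\int|\varphi_v|\,|m_0-a_v|\le C\varepsilon. \tag{4}
$$

**Step 4: the functions $a_v$ include a family of half-spaces.** Choose $y_2,\dots,y_r$ from the functions $\ell_x-\ell_x(u^0)$ so that $y_1,\dots,y_r$ have independent gradients at $u^0$. Add affine functions $y_{r+1},\dots,y_J$ that vanish at $u^0$, so that $y$ is a local coordinate system.

For $\eta>0$, put $\xi_1=y_1/\eta^2$ and $\xi_j=y_j/\eta$ for $j\ge2$. For $(\alpha,t)\in[0,1]^{r-1}\times[0,r]$,

$$
\eta^2\big(L_\alpha(\xi_1,\dots,\xi_r)-t\big)=y_1+\eta\sum_{j=2}^r\alpha_jy_j-\eta^2t=\sum_xv_x(\alpha,t)\,\ell_x ,
$$

where $v(\alpha,t)\to v^0$ uniformly as $\eta\to0$. Fix $\eta$ so small that every $v(\alpha,t)$ lies in $\mathcal V$ and the coordinate cube $Q=\{\xi\in[0,1]^J\}$ lies in $W_1$.

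On $Q$, we then have $\varphi_{v(\alpha,t)}=\eta^2f_0\,(L_\alpha-t)$, and $a_{v(\alpha,t)}=H_{\alpha,t}$ almost everywhere.

**Step 5: proof of (i).** Let $V$ be a linear space of dimension at most $K$. Suppose that, for every $v\in\mathcal V$, some $m\in\mathbf M$ with $m_0\in V$ satisfies (3). We show that

$$
\varepsilon\ge cK^{-2/r}. \tag{5}
$$

We may replace $V$ by the span of these functions $m_0$, so that its elements are bounded.

Take the $m$ associated with $v(\alpha,t)$. Restrict $m_0$ to $Q$ and average it over $\xi_{r+1},\dots,\xi_J$. The result $\bar m$ takes values in $[0,1]$. It lies in a subspace of $L^2([0,1]^r)$ of dimension at most $K$ that does not depend on $(\alpha,t)$.

On $Q$, the measure $f_0\,du$ is bounded below by a positive multiple of $d\xi$. Thus (4) gives

$$
\int_{[0,1]^r}|L_\alpha-t|\,|\bar m-H_{\alpha,t}|\,d\xi\le C\varepsilon .
$$

The strip $\{|L_\alpha-t|\le\sqrt\varepsilon\}$ has volume at most $2\sqrt\varepsilon$. Splitting the integral over the strip and its complement yields

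$$
\|\bar m-H_{\alpha,t}\|_2^2\le\int|\bar m-H_{\alpha,t}|\le(2+C)\sqrt\varepsilon .
$$

Lemma 3 now gives (5). For a $K$-dimensional sieve, the hypothesis of this step holds for every $\varepsilon>\operatorname{err}_\tau(\mathbf M')$. This proves (i).

**Step 6: proof of (ii).** Suppose $|\psi-\theta_U|\le\varepsilon$ on $\mathcal P$, where $0<\varepsilon<\infty$. Let $\mathcal P$ be defined by $N_0$ inequalities.

Consider the pairs $(e,\gamma)$ such that $e\in\mathcal P$, $\gamma$ is feasible for the program at $e$, and the objective at $\gamma$ is at least $\inf_{\mathcal P}\psi$. These pairs form a polyhedron defined by $N+N_0+1$ inequalities and some equalities. It has at most $2^{N+N_0+1}$ nonempty faces.

Map each pair to $e$ and the objective value. The image is a polytope that contains the graph of $\psi$ over $\mathcal P$. Distinct vertices have distinct faces as preimages, so it has at most $2^{N+N_0+1}$ vertices $(e_i,t_i)$. Each satisfies $t_i\le\theta_U(e_i)+\varepsilon$. Let $m^i\in\mathbf M$ attain $\theta_U(e_i)$.

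For $e\in\mathcal P$, write $(e,\psi(e))$ as a convex combination of the vertices. The same combination $m$ of the $m^i$ belongs to $\mathbf M$, has moments $e$, and satisfies
$$\theta(m)\ge\psi(e)-\varepsilon\ge\theta_U(e)-2\varepsilon.$$
Applying (5) to the span of the $m^i_0$ gives $2\varepsilon\ge c\,4^{-(N+N_0+1)/r}$. Decreasing $c$ proves (ii). ∎

### A.5 Proof of Proposition 4

Let $\mathcal T$ be the set of nonzero types, which by assumption is the same for every $x$. Let $q=\dim\operatorname{span}\mathcal T\geq1$. The function $\sum_z\lambda_zs_{d,z|x}$ equals $t'\lambda$ on type $t$. It follows that $\lambda\mapsto\sum_z\lambda_zs_{d,z|x}$ is a bijection from $\operatorname{span}\mathcal T$ to $\mathcal S_{d|x}$.

The polyhedral cone
$$\{\lambda\in\operatorname{span}\mathcal T:\ t'\lambda\ge0\text{ for all }t\in\mathcal T\}$$
contains no line. It contains the projection of $(1,\dots,1)$ onto $\operatorname{span}\mathcal T$, which is nonzero. It therefore has an extreme ray, generated by some $\lambda^1$.

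On an extreme ray, $q-1$ linearly independent constraints bind. Call the corresponding types $t_2,\dots,t_q$. Some type $t_1$ has $t_1'\lambda^1>0$, and we scale $\lambda^1$ so that $t_1'\lambda^1=1$.

Then $t_1,\dots,t_q$ is a basis of $\operatorname{span}\mathcal T$, and $\lambda^1$ is the first element of the dual basis $\lambda^1,\dots,\lambda^q$. Set $\sigma_{k|x}=\sum_z\lambda^k_zs_{d,z|x}$, and let $W_l$ be a cell that has type $t_l$ for all $x$. These satisfy Assumption O. ∎

### A.6 Proof of Proposition 5

**Step 1: reduction.** Let $\mathcal A'$ be a polytope of $[0,1]$-valued functions. Suppose that

$$
\max_{a\in\mathcal A'}\int a\varphi\ \ge\ \int\varphi_+-\varepsilon \tag{6}
$$

for every $\varphi=\sum_xw_xf_x$ with $w_x$ constant on cells and $|w_x|\le1$.

Let $\mathbf M'$ consist of the MTRs that, for each treatment, have the form in Lemma 1 with $a\in\mathcal A'$. This is a polytope, and it is a sieve of dimension at most $1+\dim\operatorname{span}\mathcal A'$. We show that $\operatorname{err}_\tau(\mathbf M')\le C\varepsilon$ for small $\varepsilon$.

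Let $\mathcal C$ and $\mathcal C'$ be the images of $\mathbf M$ and $\mathbf M'$ under
$$m\mapsto\big(\mu(m)-\mu(1/2),\ \theta(m)-\theta(1/2)\big).$$
The set $\mathcal C$ is compact, convex and symmetric about zero, so it contains a neighborhood of zero in its linear span. By Lemma 1 and (6), the support functions of $\mathcal C$ and $\mathcal C'$ differ by at most $C\varepsilon$ on unit vectors. Hence $\mathcal C'\supseteq(1-\kappa)\mathcal C$ for some $\kappa\le C\varepsilon$.

Take $\mu\in\mathcal E_\tau$. It is generated by some $m^\circ$ whose image lies in $(1-2\tau)\mathcal C$. Let $m^*$ attain $\theta_U(\mu)$, and put $t=\kappa/(2\tau)$, which is at most one for small $\varepsilon$.

The image of $(1-t)m^*+tm^\circ$ lies in $(1-2\tau t)\mathcal C=(1-\kappa)\mathcal C\subseteq\mathcal C'$. Thus some element of $\mathbf M'$ has moments $\mu$ and parameter at least $\theta_U(\mu)-Ct$.

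**Step 2: proof of (i).** We use the theorem of Bronshtein and Ivanov (1975). For $p\geq2$ and small $\varepsilon$, every compact convex subset of $[0,1]^p$ is within Hausdorff distance $\varepsilon$ of a polytope with at most $C_p\varepsilon^{-(p-1)/2}$ vertices. Projecting the vertices onto the set at most doubles the distance, so we may take them to lie in the set.

For each cell $W$, apply the theorem with $p=n+1$ to
$$\Big\{\Big(\int_Waf_x\Big)_{x\in\mathcal X}:\ 0\le a\le1\Big\}.$$
Choose one function generating each vertex. Let $\mathcal A'$ consist of the functions that, on each cell, are a convex combination of those chosen for that cell.

Then (6) holds with $C\varepsilon$ in place of $\varepsilon$, and $\dim\operatorname{span}\mathcal A'\le C\varepsilon^{-n/2}$. Step 1 proves (i).

**Step 3: proof of (ii).** Work in the coordinates of Assumption R. Intersect the cells with the cubes of the grid with mesh $1/N$. Let $\mathcal A'$ consist of the $[0,1]$-valued functions that are constant on the resulting $O(N^J)$ pieces. The loss in (6) is

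$$
\frac12\sum_{\text{pieces }G}\Big(\int_G|\varphi|-\Big|\int_G\varphi\Big|\Big). \tag{7}
$$

Each term is nonnegative, and it is zero unless $\varphi$ changes sign on $G$. It suffices to show that (7) is $O(N^{-2})$.

Fix a cell. On it, $\varphi$ agrees with a function $g\in C^2([0,1]^J)$ whose $C^2$ norm is bounded uniformly in $w$. There are $O(N^{J-1})$ pieces that are not whole cubes. If $g$ changes sign on such a piece, then $|g|\le C/N$ on it. These pieces therefore contribute $O(N^{-2})$ in total.

For the whole cubes, we bound the corresponding sum for $g$ over the entire grid. First take $J=1$. Let $I_1,\dots,I_p$ be the grid intervals on which $g$ changes sign, with interior zeros $z_1<\dots<z_p$. Interval $I_j$ contributes at most $N^{-2}\max_{I_j}|g'|$. For $j\ge2$, Rolle's theorem gives

$$
\max_{I_j}|g'|\le\|g''\|_\infty\,(z_j-z_{j-1}+1/N).
$$

The sum is thus at most $N^{-2}(\|g'\|_\infty+2\|g''\|_\infty)$.

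For general $J$, let $g_j$ be the result of averaging $g$ over grid intervals in its first $j$ coordinates, with $g_0=g$. The function $g_{j-1}$ is $C^2$ in coordinate $j$, with the same derivative bounds as $g$. The one-dimensional estimate gives $\int|g_{j-1}|-\int|g_j|\le CN^{-2}$. Summing over $j$ bounds $\int|g|-\int|g_J|$, which is the required sum over cubes.

Taking $N$ of order $K^{1/J}$ and applying Step 1 proves (ii). ∎

### A.7 Proof of Proposition 6

Let $\Sigma_x$ denote the correlation matrices. The densities are positive and analytic. Choose a direction $\tilde u$ at which the numbers $\kappa_x=\tilde u'\Sigma_x^{-1}\tilde u$ are distinct. Along this direction, the normal densities are proportional to $\exp(-\kappa_xt^2/2)$, and these functions are linearly independent. This gives Assumption CV.

For Assumption R, use the coordinates $v_j=1/(1+e^{-\tilde u_j})$. The density of $v$ is the normal density multiplied by $\prod_j(2+2\cosh\tilde u_j)$, and
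$$\partial/\partial v_j=(2+2\cosh\tilde u_j)\,\partial/\partial\tilde u_j.$$
Gaussian decay implies that the density and all its derivatives tend to zero at the boundary. It therefore extends smoothly to the closed cube. Boxes remain boxes. When $J=2$, lines become monotone curves, each of which meets $O(N)$ grid squares.

The rank $r$ can be computed from the $\log\ell_x$ in normal coordinates. It is therefore the largest rank, over $\tilde u$, of the vectors $(\Sigma_0^{-1}-\Sigma_x^{-1})\tilde u$, $x\ge1$.

Let $J=2$. The case $n=1$ is immediate. For $n\geq2$, put $y_\pm=(\tilde u_1\pm\tilde u_2)/\sqrt2$. Then

$$
\tilde u'\Sigma_x^{-1}\tilde u=\alpha_xy_+^2+\beta_xy_-^2,\qquad(\alpha_x,\beta_x)=\Big(\frac1{1+\rho_x},\frac1{1-\rho_x}\Big).
$$

The points $(\alpha_x,\beta_x)$ are distinct and lie on the nondegenerate conic $\alpha+\beta=2\alpha\beta$. No three are collinear, so the rank is two wherever $y_+y_-\ne0$.

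Let $J\ge3$. Take $\Sigma_0=I$ and $\Sigma_x=I+\eta A_x$, where $A_x$ is symmetric with zero diagonal. At $\tilde u=\mathbf 1$, the vectors are $\eta A_x\mathbf 1+O(\eta^2)$.

We can make $A_x\mathbf 1$ equal to the sum of any two distinct coordinate vectors, and such sums span $\mathbf R^J$ when $J\ge3$. Some minor of order $\min\{J,n\}$ is therefore a nonzero rational function of the correlations. It vanishes only on a null set. ∎

### A.8 Proof of Proposition 7

(i) Take $d=\mathsf p$, and set
$$\sigma_{1|x}=s_{\mathsf p,1|x}-s_{\mathsf p,0|x}\ge0,\qquad\sigma_{2|x}=s_{\mathsf p,0|x}.$$
Consider the region $\tilde u_{\mathsf c}>\max_x(\zeta_{\mathsf c|x}+\zeta_x)$, in which the competing preschool is never chosen.

Within this region, $(\sigma_{1|x},\sigma_{2|x})=(1,0)$ for both $x$ when $\tilde u_{\mathsf p}$ lies in the intersection of the two intervals. It equals $(0,1)$ for both $x$ when $\tilde u_{\mathsf p}<\min_x\zeta_{\mathsf p|x}$. This gives Assumption O.

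The weight that $LATE_{\mathsf{cp}}$ places on $m_{\mathsf p|x}$ is nonzero but vanishes on both of these sets. It is therefore not in $\mathcal S_{\mathsf p|x}$. After rescaling, the weights of the two local effects sum to $\sigma_{1|x}$, so the same holds for $LATE_{\mathsf{np}}$. A nonzero constant weight is also outside $\mathcal S_{\mathsf p|x}$, because every element of that space vanishes for large $\tilde u_{\mathsf p}$.

Propositions 3, 5 and 6 now give the result.

(ii) Let $G_0$ be the set of Head Start always takers. The children drawn from $\mathsf c$ and from $\mathsf n$ are, respectively,

$$
G_1=\{\tilde U_{\mathsf c}<0,\ |\tilde U_{\mathsf p}-\tilde U_{\mathsf c}|<T\},\qquad G_2=\{\tilde U_{\mathsf c}>0,\ |\tilde U_{\mathsf p}|<T\}.
$$

By symmetry under $\tilde U\mapsto-\tilde U$,

$$
F_x(G_1)=\Phi\Big(\frac{T}{\sqrt{2-2\rho_x}}\Big)-\frac12,\qquad F_x(G_2)=\Phi(T)-\frac12 .
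$$

Their ratio is strictly increasing in $\rho_x$, so it differs across cohorts.

Let $S_1=G_1\cap\{|\tilde U_{\mathsf p}|<T\}$ and $S_2=-S_1\subset G_2$. The same symmetry gives $F_x(S_1)=F_x(S_2)$.

Take the Head Start MTR from Lemma 2, and set the other two MTRs to $1/2$. In each cohort, the difference between the two moments for $\mathsf c$ fixes the mean of $Y(\mathsf c)$ on $G_1$ at $1/2$. By Lemma 2, the program is feasible and sets the mean of $Y(\mathsf p)$ on $G_1$ to zero. It therefore returns $\{-1/2\}$.

Šidák's (1967) inequality states that $P(|A|<a,\,|B|<b)\ge P(|A|<a)P(|B|<b)$ for centered, jointly normal $A$ and $B$. Hence

$$
\frac{F_x(S_1)}{F_x(G_1)}=P\big(|\tilde U_{\mathsf p}|<T\ \big|\ |\tilde U_{\mathsf p}-\tilde U_{\mathsf c}|<T,\ X=x\big)\ge2\Phi(T)-1 .
$$

The true local effect is thus at least $2\Phi(T)-3/2$ in each cohort, and so is any weighted average of the two. ∎
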